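# Robust stability, Lipschitzian selections, and strong regularity of conic variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric variational inequalities in arbitrary Banach spaces, possibly with additional free variables. The base mapping is strictly differentiable with surjective parameter derivative. The constraint set is locally the preimage of a finite-dimensional closed convex cone under a $C^2$ submersion, as is every convex polyhedron. We characterize the Lipschitz-like property of the solution map by pointbased conditions and compute its exact bound. For products of polyhedral, second-order and semidefinite cones, this property is equivalent to the existence of continuous, uniformly calm local selections through all nearby solutions. The selections can be chosen uniformly Lipschitzian if the linearized operator has complemented kernel. Finally, if the cone is $C^2$-cone reducible, a Lipschitz-like solution map is strongly regular exactly when the reference solution is isolated, or equivalently when the linearized operator has Fredholm index zero.

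*Key words and phrases.* Variational inequalities, Banach spaces, polyhedral and cone reducible sets, coderivatives, Lipschitzian selections, strong regularity, topological degree.

## 1 Introduction

Many stability questions in optimization and equilibrium theory concern the *solution map*
$$S(p):=\big\{u=(x,w)\in X\times W\;\big|\;0\in f(p,x,w)+N(x;\Theta)\big\},\qquad p\in Z. \tag{1.1}$$
Here $X,W,Z$ are real Banach spaces, $f$ takes values in $X^*$, and $N(\cdot;\Theta)$ is the normal cone mapping of $\Theta\subset X$. Ordinary variational inequalities correspond to $W=\{0\}$. A free variable $w$ appears, for instance, in equilibrium constraints.

For $X=\mathbb R^n$, $W=\{0\}$ and polyhedral $\Theta$, Dontchev and Rockafellar [8] characterized the *Lipschitz-like* (Aubin) property under canonical perturbations and proved its equivalence to *strong regularity*. Ma and Sun [14] recently extended this equivalence to $C^2$-cone reducible convex sets in $\mathbb R^n$.

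Henrion, Mordukhovich and Nam [11, Theorem 5.8] characterized the Lipschitz-like property for polyhedra in infinite dimensions. Their theorem requires reflexive spaces, linearly independent active constraints, and a kernel well-posedness condition. It estimates the exact Lipschitzian bound only from below unless $\dim Z<\infty$. Generalized polyhedra in reflexive spaces were treated in [2]. The relation to strong regularity in infinite dimensions is posed as an open question in [11, Remark 5.10].

An operator from $X$ onto $X^*$ need not be injective. Thus, even for $W=\{0\}$, problem (1.1) may behave like a system with more unknowns than equations. The natural substitute for uniqueness is then a single-valued *selection* of $S$. Known selection theorems use convex-valued inverses [7] or surjectivity of Clarke's generalized Jacobian [1]; see also [10] for variational inequalities in finite dimensions.

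We strengthen the stability theorem of [11] in three ways. Throughout, the spaces are arbitrary Banach spaces, $f$ is strictly differentiable with $\nabla_pf$ surjective, and $\Theta$ is locally the preimage of a closed convex cone $K\subset\mathbb R^n$ under a $C^2$ submersion.

1. For every such $K$, Theorem 3.3 gives a pointbased criterion for the Lipschitz-like property and an *equality* for the exact bound. For polyhedra it removes all three assumptions of [11] listed above.
2. For a class of cones containing all products of polyhedral, second-order and semidefinite cones, Theorem 5.2 shows that the Lipschitz-like property alone yields continuous, uniformly calm selections through all nearby solutions. They are uniformly Lipschitzian when the linearized operator has complemented kernel.
3. For every $C^2$-cone reducible $K$, Theorem 5.3 shows that a Lipschitz-like $S$ is strongly regular if and only if the reference solution is *isolated*. Together with Example 5.5, this answers the question of [11].

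The last two results rest on a dimension and degree theorem valid for *arbitrary* closed convex cones in $\mathbb R^n$ (Theorem 4.1).

Section 2 fixes the setting and brings (1.1) to a normal form. Section 3 computes the exact bound. Section 4 contains the finite-dimensional topological results, which Section 5 applies to (1.1).

We write $\mathbb B$ for closed unit balls, $|\cdot|$ for Euclidean norms, $C^\circ$ for the negative polar of a cone $C$, and $\Pi_C$ for the Euclidean projector. We put $U:=X\times W$, with any norm that induces the product topology.

## 2 Basic Definitions and Preliminaries

For a closed set $G\subset\mathbb R^k$ and $z\in G$, the *prenormal cone* $\widehat N(z;G)$ consists of all $\nu$ with $\langle\nu,z'-z\rangle\le o(|z'-z|)$ for $z'\in G$. The *limiting normal cone* $N(z;G)$ consists of all limits of $\nu_j\in\widehat N(z_j;G)$ with $z_j\to z$. The *coderivative* of a multifunction $F$ at $z\in\operatorname{gph}F$ is
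$$D^*F(z)(b):=\{a\mid(a,-b)\in N(z;\operatorname{gph}F)\}.$$

The map $S$ is *Lipschitz-like* around $(\bar p,\bar u)\in\operatorname{gph}S$ if there are $\ell\ge0$ and a neighborhood $O$ of $\bar u$ such that
$$S(p')\cap O\subset S(p)+\ell\|p-p'\|\mathbb B\quad\text{for all }p,p'\text{ near }\bar p.$$
The infimum of such $\ell$ is $\operatorname{lip}S(\bar p,\bar u)$, with $\inf\emptyset=\infty$. We call $S$ *strongly regular* at $(\bar p,\bar u)$ if it has a single-valued Lipschitzian localization around this point.

For a closed convex cone $C\subset\mathbb R^n$, put $N_C:=N(\cdot;C)$ and
$$G_C:=\operatorname{gph}N_C=\{(\xi,\lambda)\in C\times C^\circ\mid\langle\xi,\lambda\rangle=0\}.$$
By Moreau's decomposition, the map
$$\mu(z):=(z^+,z^-),\qquad z^+:=\Pi_Cz,\quad z^-:=\Pi_{C^\circ}z=z-z^+, \tag{2.1}$$
is a positively homogeneous bi-Lipschitzian homeomorphism of $\mathbb R^n$ onto $G_C$.

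**Definition 2.1 (reducible sets and locally conic graphs).**

(i) A set $\Theta\subset X$ is *cone reducible at* $\bar x\in\Theta$ if $\Theta=h^{-1}(K)$ near $\bar x$, where $K\subset\mathbb R^n$ is a pointed closed convex cone, $n\ge0$, and $h$ is a $C^2$ map with $h(\bar x)=0$ and $\nabla h(\bar x)$ surjective. It is *cone reducible* if this holds at each of its points. This is the $C^2$-cone reducibility of [4].

(ii) A closed set $G\subset\mathbb R^{2n}$ is *locally conic* if for every $z\in G$ there are a closed convex cone $C\subset\mathbb R^n$, called a *model* at $z$, and a local $C^1$ diffeomorphism $\theta$ of $\mathbb R^{2n}$ with $\theta(z)=0$ that carries $G$ near $z$ onto $G_C$ near $0$.

Every convex polyhedron in a Banach space is cone reducible, with no constraint qualification. Indeed, take $h(x)=E(x-\bar x)$, where $E$ is the quotient map by the common kernel of the active constraints.

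**Proposition 2.2 (the standard cones).** *If $K$ is a finite product of polyhedral, second-order and positive semidefinite cones, then $K$ is cone reducible and $G_K$ is locally conic.*

**Proof.** Let $\mathcal K$ be the class of images of such products under linear isomorphisms. It is closed under polarity. Each member reduces, at each of its points, to another member. This is clear for polyhedral cones. A second-order cone reduces to itself, to a half-line, or to $\mathbb R^0$. A semidefinite cone reduces to a semidefinite cone by [4, Example 3.140].

Let $K\in\mathcal K$ and $(\xi_0,\lambda_0)\in G_K$. Appending affine coordinates to the reduction map gives a local $C^2$ diffeomorphism $\vartheta$ with $\vartheta(\xi_0)=0$ that locally carries $K$ onto some $K_1\in\mathcal K$. As in [14], consider its lift
$$(\xi,\lambda)\mapsto\big(\vartheta(\xi),(\nabla\vartheta(\xi)^*)^{-1}\lambda\big).$$
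This $C^1$ diffeomorphism carries $G_K$ near $(\xi_0,\lambda_0)$ onto $G_{K_1}$ near a point $(0,\lambda_1)$. Interchanging the two components gives $G_{K_1^\circ}$ near $(\lambda_1,0)$. A second lift, now for $K_1^\circ$ at $\lambda_1$, gives some $G_{K_2}$ near $(0,0)$. $\triangle$

Our **standing assumptions** at $(\bar p,\bar u)=(\bar p,\bar x,\bar w)\in\operatorname{gph}S$ are:

- $f$ is strictly differentiable at $(\bar p,\bar u)$, and $B:=\nabla_pf(\bar p,\bar u)$ is surjective;
- $\Theta$ is cone reducible at $\bar x$, with data $h$ and $K\subset\mathbb R^n$.

Near $\bar x$ we then have $N(x;\Theta)=\nabla h(x)^*N_K(h(x))$ by [15, Theorem 1.17]. Put $E:=\nabla h(\bar x)$ and $\widehat E(x,w):=Ex$. Let $\bar\lambda\in K^\circ$ be the unique vector with $f(\bar p,\bar u)+E^*\bar\lambda=0$. The *linearized operator* is
$$A\colon U\to X^*,\qquad A(x,w):=\nabla_uf(\bar p,\bar u)(x,w)+\nabla^2\langle\bar\lambda,h\rangle(\bar x)x.$$

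Put $Y:=\mathbb R^n\times X^*$ and identify $\mathbb R^{2n}$ with a subspace $Y_0\subset Y$ through $(\xi,\lambda)\mapsto(\xi,E^*\lambda)$. In Sections 3 and 5 we use
$$G:=G_K-(0,\bar\lambda)\subset Y_0,\qquad \mathcal Au:=(\widehat Eu,-Au),\qquad\mathcal Bq:=(0,-Bq).$$
In lemmas and proofs we translate so that $(\bar p,\bar u)=(0,0)$.

**Lemma 2.3 (normal form).** *Near the origin, $u\in S(p)$ if and only if*
$$g(p,u):=\mathcal Bp+\mathcal Au+r(p,u)\in G,$$
*where $r(0,0)=0$ and the Lipschitz constant of $r$ on $\delta\mathbb B$ tends to zero with $\delta$. The operator $(q,u)\mapsto\mathcal Bq+\mathcal Au$ is onto $Y$.*

**Proof.** Let $J$ be a linear right inverse of $E$, and put $\Gamma(x):=\mathrm{Id}+J(\nabla h(x)-E)$. This operator is invertible for small $x$, is $C^1$ in $x$, and satisfies $E\Gamma(x)=\nabla h(x)$. Hence $u\in S(p)$ is equivalent to
$$g(p,u):=\big(h(x),\,-(\Gamma(x)^*)^{-1}f(p,u)-E^*\bar\lambda\big)\in G.$$
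Since $J^*f(0,0)=-\bar\lambda$, the strict derivative of $g$ at the origin is $(\mathcal B,\mathcal A)$. It is surjective because $E$ and $B$ are. $\triangle$

A continuous map $\varphi\colon\mathbb R^{2n}\to\mathbb R^m$ is *regular on a closed set $\Omega$ at* $\bar z\in\Omega$ if there is $c$ such that, for all $z\in\Omega$ near $\bar z$ and $y$ near $\varphi(\bar z)$,
$$\exists\,z'\in\Omega:\qquad\varphi(z')=y,\quad|z'-z|\le c|y-\varphi(z)|. \tag{2.2}$$
If $\varphi$ is linear, $\Omega$ is a cone and $\bar z=0$, then scaling gives (2.2) for all $z\in\Omega$ and all $y$.

We use three classical results; see [9, 12].

- *Graves:* a map with surjective strict derivative at a point sends neighborhoods of that point onto neighborhoods of its image.
- *Milyutin:* regularity at $\bar z$ is preserved by adding a $C^1$ map whose derivative vanishes at $\bar z$.
- *Bartle–Graves:* a bounded linear surjection between Banach spaces has a continuous right inverse $b$ with $\|b(y)\|\le\beta\|y\|$ for some $\beta$.

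The next result is needed only for the implication (c)$\Rightarrow$(a) of Theorem 5.3 in the cone reducible case.

**Theorem 2.4 (Ma and Sun [14]).** *Let $\Omega\subset\mathbb R^n$ be closed, convex and cone reducible, and let $\varphi\colon\mathbb R^n\to\mathbb R^n$ be $C^1$. If $(\varphi+N(\cdot;\Omega))^{-1}$ is Lipschitz-like around a point of its graph, then it has a single-valued Lipschitzian localization there.*

## 3 Computing Exact Lipschitzian Bounds in Banach Spaces

In this section $K$ is any pointed closed convex cone. Our goal is to identify $\operatorname{lip}S(\bar p,\bar u)$ with
$$\kappa:=\sup\big\{\|B^*\zeta\|\;\big|\;\zeta\in X^{**},\ a\in D^*N_K(0,\bar\lambda)(E^{**}\zeta),\ \|A^*\zeta+\widehat E^*a\|\le1\big\}. \tag{3.1}$$
Consider the cones
$$\mathcal N:=\{y^*\in Y^*\mid y^*|_{Y_0}\in N(0;G)\},\qquad\widehat{\mathcal N}(z):=\{y^*\in Y^*\mid y^*|_{Y_0}\in\widehat N(z;G)\}.$$
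Writing $y^*=(a,-\zeta)$, we see that $\kappa$ is the least constant with
$$\|\mathcal B^*y^*\|\le\kappa\|\mathcal A^*y^*\|\quad\text{for all }y^*\in\mathcal N, \tag{3.2}$$
and that $\kappa=\infty$ if there is none.

Fix a bounded projection $P_0$ of $Y$ onto $Y_0$. Adding $(\nu'-\nu)\circ P_0$ to a functional changes its restriction to $Y_0$ from $\nu$ to $\nu'$. Since $\dim Y_0<\infty$, the definition of limiting normals gives two facts.

**(N1)** Every $y^*\in\mathcal N$ is a norm limit of functionals $y_j^*\in\widehat{\mathcal N}(z_j)$ with $z_j\to0$ in $G$.

**(N2)** For each $\varepsilon>0$ and all $z\in G$ close enough to $0$, every $y^*\in\widehat{\mathcal N}(z)$ lies within $\varepsilon\|y^*\|$ of $\mathcal N$.

**Lemma 3.1 (lower estimate).** *Suppose that for every $(p_0,u_0)\in\operatorname{gph}S$ near the origin, and all $p$ in some neighborhood of $p_0$, the set $S(p)$ meets $u_0+\ell\|p-p_0\|\mathbb B$. Then $\kappa\le\ell$.*

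**Proof.** Take $y^*$, $y_j^*$ and $z_j$ as in (N1). By Graves' theorem there are $(p_j,u_j)\to0$ with $g(p_j,u_j)=z_j$. Fix a large $j$ and $q\in Z$ with $\|q\|\le1$. For small $t>0$ there is $d_t$ with $\|d_t\|\le\ell$ and
$$g(p_j+tq,u_j+td_t)=z_j+t(\mathcal Bq+\mathcal Ad_t+e_t)\in G.$$
Here $\|e_t\|\le\varepsilon_j$, where $\varepsilon_j\to0$. Applying $y_j^*$ and letting $t\downarrow0$ gives
$$\langle\mathcal B^*y_j^*,q\rangle\le\ell\|\mathcal A^*y_j^*\|+\varepsilon_j\|y_j^*\|.$$
Now let $j\to\infty$ and take the supremum over $q$. $\triangle$

**Lemma 3.2 (upper estimates).** *Let $\kappa<\kappa'<\infty$. There are $c,\delta>0$ such that the following hold whenever $z\in G$, $p,q\in Z$, $e\in Y$ and $u\in U$ have norms at most $\delta$.*

(i) *There is $d\in U$ with $z+\mathcal Bq+e+\mathcal Ad\in G$ and $\|d\|\le\kappa'\|q\|+c\|e\|$.*

(ii) $\operatorname{dist}(u;S(p))\le\kappa'\|q\|+c\|g(p,u)-z-\mathcal Bq\|$.

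**Proof.** (i) The surjectivity in Lemma 2.3 bounds $\|y^*\|$ by a multiple of $\|\mathcal B^*y^*\|+\|\mathcal A^*y^*\|$. With (3.2) this gives
$$\|y^*\|\le c_0\|\mathcal A^*y^*\|\quad\text{on }\mathcal N \tag{3.3}$$
for some $c_0>0$. Fix $\kappa_1\in(\kappa,\kappa')$ and $c_1:=2c_0$. By (N2), for all $z'\in G$ near $0$,
$$\|y^*\|\le c_1\|\mathcal A^*y^*\|\quad\text{and}\quad\|\mathcal B^*y^*\|\le\kappa_1\|\mathcal A^*y^*\|\quad\text{on }\widehat{\mathcal N}(z'). \tag{3.4}$$
Put $y:=\mathcal Bq+e$ and $\alpha:=\kappa_1\|q\|+c_1\|e\|$. We may assume $\alpha>0$. Choose $1<\gamma<\gamma':=\kappa'/\kappa_1$ and define the bounded convex set
$$D:=(y+\gamma\alpha\mathcal A\mathbb B)\cap Y_0.$$

We claim that, for $z'\in G$ near $0$ and $\nu\in\widehat N(z';G)$, the set $D$ meets $H:=\{v\in Y_0\mid\langle\nu,v\rangle\le0\}$. The support function of $\Delta:=H+\mathcal A\mathbb B$ equals $\|\mathcal A^*y^*\|$ on $H^\circ\subset\widehat{\mathcal N}(z')$ and is infinite elsewhere. By (3.4) and separation, $\operatorname{cl}\Delta$ contains both $y/\alpha$ and $c_1^{-1}\mathbb B$.

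Put $\eta:=1-1/\gamma$. Successive approximation gives
$$y/\alpha=\sum_{j\ge0}\eta^j(v_j+\mathcal Ad_j),\qquad v_j\in H,\quad d_j\in\mathbb B.$$
The series $\sum\eta^jd_j$ converges to a point of $\gamma\mathbb B$, and $H$ is a closed convex cone. Hence $y\in H+\gamma\alpha\mathcal A\mathbb B$, which proves the claim.

We now use proximal aiming, as in [5]. Let $\rho:=\sup_{v\in D}|v|$, which is $O(\delta)$, and fix $k\in\mathbb N$. Start from $z_0:=z$. Given $z_j$ with $j<k$, take a Euclidean nearest point $z_j'\in G$, so that $z_j-z_j'\in\widehat N(z_j';G)$. Choose $v_j\in D$ with $\langle z_j-z_j',v_j\rangle\le0$ and put $z_{j+1}:=z_j+v_j/k$. The claim applies for small $\delta$ because $|z_j'-z|\le2\rho$. We obtain
$$\operatorname{dist}(z_{j+1};G)^2\le\operatorname{dist}(z_j;G)^2+\rho^2/k^2.$$
Thus $z_k\in z+D$ and $\operatorname{dist}(z_k;G)^2\le\rho^2/k$. By compactness, $z+\operatorname{cl}D$ meets $G$.

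Differences of points of $\operatorname{cl}D$ lie in the finite-dimensional space $Y_0\cap\mathcal AU$, on which $\mathcal A$ has a bounded linear right inverse. Hence $\operatorname{cl}D\subset y+\gamma'\alpha\mathcal A\mathbb B$. This gives (i) with $c=\gamma'c_1$.

(ii) Apply (i) with some $\kappa''\in(\kappa,\kappa')$ and the corresponding constant $c$. Take $\varepsilon\in(0,1/c)$ with $\kappa''/(1-c\varepsilon)\le\kappa'$, and work in a ball where $r$ is $\varepsilon$-Lipschitzian. For $e:=g(p,u)-z-\mathcal Bq$ we get $d_1$ with
$$z_1:=g(p,u)+\mathcal Ad_1\in G,\qquad\|d_1\|\le\kappa''\|q\|+c\|e\|.$$
The point $u_1:=u+d_1$ satisfies $\|g(p,u_1)-z_1\|\le\varepsilon\|d_1\|$. Repeating the step with $q=0$ gives $u_{j+1}=u_j+d_{j+1}$ such that
$$g(p,u_j)+\mathcal Ad_{j+1}\in G,\qquad\|d_{j+1}\|\le c\varepsilon\|d_j\|.$$
For small initial data all iterates stay where (i) applies. Their limit belongs to $S(p)$ and lies within $\|d_1\|/(1-c\varepsilon)$ of $u$. Enlarging $c$ and reducing $\delta$ completes the proof. $\triangle$

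**Theorem 3.3 (pointbased characterization and exact bound).** *Under the standing assumptions, $\operatorname{lip}S(\bar p,\bar u)=\kappa$. Moreover, $S$ is Lipschitz-like around $(\bar p,\bar u)$ if and only if $A$ has closed range and*
$$\big[\zeta\in X^{**},\ \ a\in D^*N_K(0,\bar\lambda)(E^{**}\zeta),\ \ A^*\zeta+\widehat E^*a=0\big]\Longrightarrow\zeta=0. \tag{3.5}$$

**Proof.** Lemma 3.1 gives $\kappa\le\operatorname{lip}S(0,0)$. For the reverse inequality let $\kappa<\kappa'<\infty$ and $u\in S(p')$. Apply Lemma 3.2(ii) with $z=g(p',u)$ and $q=p-p'$. Its last term is $c\|r(p,u)-r(p',u)\|$, which near the origin is bounded by an arbitrarily small multiple of $\|p-p'\|$. Hence $\operatorname{lip}S(0,0)\le\kappa'$.

Suppose that $\kappa<\infty$. Then (3.3) implies (3.5), and Lemma 3.2(i) gives $\mathcal AU+Y_0=Y$. Thus $AU$ has finite codimension. It is closed, as is every operator range of finite codimension.

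Conversely, let $AU$ be closed and let (3.5) hold. Taking $a=0$ gives $\ker A^*\cap\ker E^{**}=\{0\}$, so $AU$ has finite codimension. The same is then true of $A(\ker\widehat E)$ and of $R:=\mathcal AU$. In particular, $R$ is closed.

If (3.3) failed for every $c_0$, there would be unit vectors $y_j^*\in\mathcal N$ with $\mathcal A^*y_j^*\to0$. Since $R$ is closed, their distance to the finite-dimensional space $R^\perp$ would tend to zero. A subsequence would converge in norm to a unit vector $(a,-\zeta)\in\mathcal N\cap R^\perp$. But (3.5) gives $\zeta=0$, and then $a=0$ because $E$ is onto. Hence (3.3) holds, and so $\kappa<\infty$. $\triangle$

For polyhedra, formula (3.1) can be written in the initial data. Let $\Theta=\{x\mid\langle x_i^*,x\rangle\le c_i,\ i=1,\dots,k\}$, and let $I$ be the set of indices active at $\bar x$. Call a pair $P\subset Q\subset I$ *admissible* if $-f(\bar p,\bar u)\in\operatorname{cone}\{x_i^*\mid i\in P\}$ and some $x\in X$ satisfies $\langle x_i^*,x\rangle=0$ on $Q$ and $\langle x_i^*,x\rangle<0$ on $I\setminus Q$.

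**Corollary 3.4 (polyhedra without qualification conditions).** *For this polyhedron and $W=\{0\}$, the exact bound $\operatorname{lip}S(\bar p,\bar x)$ is the supremum of $\|B^*\zeta\|$ over all admissible pairs and all $\zeta\in X^{**}$, $x^*\in X^*$ with*
$$\langle\zeta,x_i^*\rangle=0\ \ (i\in P),\qquad\langle\zeta,x_i^*\rangle\ge0\ \ (i\in Q\setminus P),$$
$$x^*\in\operatorname{span}\{x_i^*\mid i\in P\}+\operatorname{cone}\{x_i^*\mid i\in Q\setminus P\},\qquad\|\nabla_xf(\bar p,\bar x)^*\zeta+x^*\|\le1.$$

**Proof.** Use the affine reduction described after Definition 2.1 and write $x_i^*=E^*e_i$ for $i\in I$. Then $K=\{\xi\mid\langle e_i,\xi\rangle\le0,\ i\in I\}$. By [11, Theorem 4.1], applied in $\mathbb R^n$, we have $a\in D^*N_K(0,\bar\lambda)(b)$ exactly when, for some admissible pair, $\langle e_i,b\rangle=0$ on $P$, $\langle e_i,b\rangle\ge0$ on $Q\setminus P$, and
$$a\in\operatorname{span}\{e_i\mid i\in P\}+\operatorname{cone}\{e_i\mid i\in Q\setminus P\}.$$
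Substitute this into (3.1). $\triangle$

**Remark 3.5 (comparison with known results).** In reflexive spaces the supremum in Corollary 3.4 is the norm of the coderivative computed in [11, Proposition 5.2(i)]. Thus the estimate $\operatorname{lip}S\ge\|D^*S\|$ used there is an equality also when $\dim Z=\infty$. The closed range condition takes the place of kernel well-posedness and is necessary. General pointbased sufficient conditions under compactness assumptions are discussed in [12, 15].

## 4 Regular Linear Mappings on Graphs of Normal Cone Mappings

This section is finite-dimensional. We study linear maps $T\colon\mathbb R^{2n}\to\mathbb R^m$ that are regular on $G_C$, without assuming $m=n$.

By the *degree* of a continuous positively homogeneous map of $\mathbb R^k$ into itself that vanishes only at $0$, we mean its Brouwer degree over $0$ on the unit ball. Such a map is surjective if its degree is nonzero.

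**Theorem 4.1 (dimension and degree for arbitrary cones).** *Let $C\subset\mathbb R^n$ be a closed convex cone. Let $T\colon\mathbb R^{2n}\to\mathbb R^m$ be linear and regular on $G_C$ at $0$, and suppose that $G_C\cap\ker T=\{0\}$. Then $m=n$. If $n\ge1$, the map $T\circ\mu$ has degree $\pm1$.*

**Proof.** Regularity makes $T$ surjective, which settles the case $n=0$. Let $n\ge1$. For a unit vector $z\in\mathbb R^n$, consider the following conditions on $(a,b)\in\mathbb R^{2n}$, in the notation of (2.1):
$$a\in C,\qquad\langle a,z^-\rangle=0,\qquad\langle b,z^+\rangle\le0. \tag{4.1}$$

*Step 1: conditions (4.1) imply $(z+a,b-z)\notin G_C$.* Suppose that this point belongs to $G_C$. Then $0\ge\langle z+a,z^-\rangle=|z^-|^2$, so $z=z^+\in C$. The vector $b-z\in C^\circ$ is orthogonal to the sum of $z,a\in C$, and hence to each of them. This contradicts $\langle b-z,z\rangle\le-1$.

*Step 2: there is $c_1$ such that every unit $z$ admits $(a,b)$ satisfying (4.1), $|(a,b)|\le c_1$ and $T(z+a,b-z)=0$.* Apply (2.2) at $(0,z^-)\in G_C$. For each $t>0$ we find
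$$(ta_t,z^-+tb_t)\in G_C,\qquad T(a_t,b_t)=-T(z,-z),\qquad|(a_t,b_t)|\le c_1,$$
with $c_1$ independent of $z$ and $t$. The inclusion gives $a_t\in C$, $\langle a_t,z^-+tb_t\rangle=0$ and $\langle b_t,z^+\rangle\le0$. Any cluster point as $t\downarrow0$ has the required properties.

*Step 3: a continuous approximate choice.* Take a finite $\varepsilon$-net $\{z_j\}$ of the unit sphere and the corresponding pairs $(a_j,b_j)$ from Step 2. Let $\{\chi_j\}$ be a Lipschitzian partition of unity on the sphere with $\chi_j(z)=0$ for $|z-z_j|\ge2\varepsilon$. Put
$$\psi(z):=\sum_j\chi_j(z)\,(z_j+a_j,\;b_j-z_j)\in\ker T.$$
For small $\varepsilon$, the segment from $(z,-z)$ to $\psi(z)$ misses $G_C$ for every unit $z$.

To see this, note that $\chi_j(z)>0$ implies $|\langle a_j,z^-\rangle|\le2\varepsilon c_1$ and $\langle b_j,z^+\rangle\le2\varepsilon c_1$. If such segments met $G_C$ along a sequence $\varepsilon\downarrow0$, compactness would yield a point $(z+a,b-z)\in G_C$ with $|z|=1$. Here $(a,b)$ is a limit of vectors $s\sum_j\chi_j\,(a_j,b_j)$ with $s\in[0,1]$, so it satisfies (4.1). This contradicts Step 1.

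Fix such an $\varepsilon$ and extend $\psi$ by positive homogeneity to a Lipschitzian map $\mathbb R^n\to\ker T$. It vanishes only at $0$.

*Step 4: the degree.* Let $P$ be the orthogonal projector onto $(\ker T)^\perp$. Consider three positively homogeneous maps of $\mathbb R^n\times\mathbb R^n$ into $\mathbb R^{2n}$:
$$F_0(z,z')=(z,-z)-\mu(z'),\qquad F_1(z,z')=\psi(z)-\mu(z'),\qquad F_2(z,z')=\psi(z)-P\mu(z').$$
The map $F_0$ is a homeomorphism, since the sum of its two components is $-z'$. By Step 3, the linear homotopy from $F_0$ to $F_1$ vanishes only at the origin.

Along the linear homotopy from $F_1$ to $F_2$, the component in $(\ker T)^\perp$ is $-P\mu(z')$. It vanishes only for $z'=0$, because $G_C\cap\ker T=\{0\}$. The remaining component is then $\psi(z)$. So this homotopy also vanishes only at the origin.

Therefore $F_2$ has degree $\pm1$ and is surjective. It is the Cartesian product of the Lipschitzian maps
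$$\psi\colon\mathbb R^n\to\ker T,\qquad-P\mu\colon\mathbb R^n\to(\ker T)^\perp.$$
Lipschitzian maps do not increase Hausdorff dimension, so both target spaces have dimension at most $n$. Their dimensions add up to $2n$, which gives $m=n$. Finally, the degree is multiplicative on Cartesian products. Hence $P\mu$, and with it $T\mu$, has degree $\pm1$. $\triangle$

A *local section* of $\varphi$ on $\Omega$ through $z\in\Omega$ is a map $\sigma$ from a neighborhood of $\varphi(z)$ into $\Omega$ with $\varphi\circ\sigma=\mathrm{id}$ and $\sigma(\varphi(z))=z$.

**Theorem 4.2 (Lipschitzian sections on locally conic sets).** *Let $\Omega\subset\mathbb R^{2n}$ be locally conic, and let a linear map $T\colon\mathbb R^{2n}\to\mathbb R^m$ be regular on $\Omega$ at $\bar z$. Then there is $\ell$ such that $T$ has an $\ell$-Lipschitzian local section on $\Omega$ through every point of $\Omega$ near $\bar z$.*

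**Proof.** Let $C$ be a model at $\bar z$, with chart $\theta$. Put
$$L:=C\cap(-C),\qquad\Lambda(C):=L\times C^\perp,\qquad V:=(L+C^\perp)^\perp,\qquad C_1:=C\cap V.$$
We have the orthogonal decomposition
$$G_C=\Lambda(C)+G_{C_1}, \tag{4.2}$$
where $G_{C_1}$ is formed in $V\times V$. Every subspace contained in $G_C$ lies in $\Lambda:=\Lambda(C)$. We argue by downward induction on $\dim\Lambda\le n$, assuming the theorem at all points that have a model $C'$ with $\dim\Lambda(C')>\dim\Lambda$.

*Step 1: passage to the model.* Write $T\circ\theta^{-1}=T\bar z+T'+r'$, where $T'$ is linear and $r'$ is $C^1$ with $\nabla r'(0)=0$. By Milyutin's theorem, $T'$ is regular on $G_C$ at $0$.

Suppose that $\sigma$ is an $\ell$-Lipschitzian local section of $T'$ through a point near which $r'$ has Lipschitz constant at most $1/(2\ell)$. Then $y\mapsto y+r'(\sigma(y))$ has a $2$-Lipschitzian local inverse. Composing $\sigma$ with this inverse gives a $2\ell$-Lipschitzian local section of $T'+r'$ through the same point. Since $\theta$ is locally bi-Lipschitzian, it suffices to treat $\Omega=G_C$ and $\bar z=0$.

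The set $G_C$ is itself locally conic. Its points near $0$ inherit charts from the original set, and all other points obtain charts by scaling.

*Step 2: points outside $\Lambda$.* Let $z\in G_C\setminus\Lambda$, with model $C'$. Since $G_C$ is a cone invariant under $\Lambda$, its contingent cone at $z$ contains the subspace $\Lambda+\mathbb Rz$. The derivative of the chart maps this contingent cone onto $G_{C'}$. Hence $\dim\Lambda(C')>\dim\Lambda$.

The map $T$ is regular on $G_C$ at $z$, so the induction hypothesis gives sections with a common Lipschitz constant through all points near $z$. By compactness, one constant serves for all unit vectors of $G_{C_1}$. Positive scaling and translation by $\Lambda$ preserve Lipschitz constants of sections. By (4.2), one constant therefore serves on all of $G_C\setminus\Lambda$.

It remains to find a Lipschitzian section through $0$, because its translates pass through all points of $\Lambda$.

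*Step 3: the case where $Td=0$ for some $d\in G_C\setminus\Lambda$.* Step 2 gives a Lipschitzian section $\sigma$ through $d$, defined on a ball $\delta\mathbb B$. Then
$$\sigma_0(y):=\frac{|y|}{\delta}\,\sigma\Big(\frac{\delta y}{|y|}\Big),\qquad\sigma_0(0):=0,$$
is a Lipschitzian section through $0$.

*Step 4: the case $G_C\cap\ker T\subset\Lambda$.* Let $T_1\colon V\times V\to(T\Lambda)^\perp$ be $T$ followed by the orthogonal projection. By (4.2), $T_1$ is regular on $G_{C_1}$ at $0$, and $G_{C_1}\cap\ker T_1=\{0\}$. Theorem 4.1 gives $k:=\dim V=\dim(T\Lambda)^\perp$.

We show that $\Psi:=T_1\circ\mu$ is bijective, where $\mu$ now refers to $C_1$. This is trivial for $k=0$. For $k\ge1$ the degree of $\Psi$ is $\pm1$, which settles $k=1$ by positive homogeneity.

Let $k\ge2$. Projecting the sections of Step 2 along $\Lambda$ gives a continuous local section of $\Psi$ through each nonzero point. Such a section is injective, so its image is open by invariance of domain. Thus $\Psi$ is a local homeomorphism on the connected set $V\setminus\{0\}$, and its local degree has constant sign there. The map $\Psi$ is also proper. Hence the number of preimages of any nonzero value equals the absolute value of the degree, which is one.

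Consequently $T_1|_{G_{C_1}}$ has an inverse $\sigma_1$, which is Lipschitzian by (2.2). Let $J_0\colon T\Lambda\to\Lambda$ be a linear right inverse of $T$, and let $y_1$ denote the projection of $y$ onto $(T\Lambda)^\perp$. Then
$$\sigma_0(y):=\sigma_1(y_1)+J_0\big(y-T\sigma_1(y_1)\big)$$
is the required section. $\triangle$

**Remark 4.3 (comparison with known results).** When $m=n$ is given, the degree assertion of Theorem 4.1 is closely related to the index theorem of [14, Section 3], which is proved by descent on dimensions of normal cones. Here $m=n$ is a conclusion. Conditions (4.1) were suggested by the classical degree argument for strictly semimonotone matrices; see [6]. The use of invariance of domain to pass from a continuous selection to local uniqueness is known from [13].

## 5 Selections and Strong Regularity of Parametric Variational Inequalities

We return to (1.1) and first connect it with the preceding section. If $S$ is Lipschitz-like, the proof of Theorem 3.3 shows that $R=\mathcal AU$ is closed and has finite codimension $m$. Let $\pi\colon Y\to Y/R\cong\mathbb R^m$ be the quotient map and put $T:=\pi|_{Y_0}$. The index $\operatorname{ind}A:=\dim\ker A-\operatorname{codim}AU$ is then defined in $\mathbb Z\cup\{\infty\}$.

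**Lemma 5.1 (finite-dimensional reduction).** *If $S$ is Lipschitz-like around the origin, then $T$ is regular on $G$ at $0$, $m\le n$, and*
$$\operatorname{ind}A=\dim\ker\mathcal A+(n-m). \tag{5.1}$$

**Proof.** Given $z\in G$ near $0$ and a small $y\in Y/R$, choose $e$ with $\pi e=y-Tz$ and $\|e\|\le2\|y-Tz\|$. Lemma 3.2(i) with $q=0$ provides $z'=z+e+\mathcal Ad\in G$ satisfying (2.2). In particular, $T(G)$ has interior points. Since $G$ is a Lipschitzian image of $\mathbb R^n$, we get $m\le n$.

Finally, $\mathcal A$ is a finite-rank perturbation of $(0,-A)\colon U\to\mathbb R^n\times X^*$. Hence $\dim\ker\mathcal A-m=\operatorname{ind}A-n$. $\triangle$

**Theorem 5.2 (characterization of robust stability by selections).** *In addition to the standing assumptions, let $G_K$ be locally conic, as it is for the cones of Proposition 2.2. The following are equivalent.*

(a) *$S$ is Lipschitz-like around $(\bar p,\bar u)$.*

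(b) *$A$ has closed range and (3.5) holds.*

(c) *There is $\ell$ such that each $(p_0,u_0)\in\operatorname{gph}S$ near $(\bar p,\bar u)$ admits a continuous map $s$, defined on some neighborhood of $p_0$, with*
$$s(p)\in S(p),\qquad\|s(p)-u_0\|\le\ell\|p-p_0\|.$$

*If $\ker A$ is complemented in $U$, in particular if $U$ is a Hilbert space or $\dim\ker A<\infty$, then one may require in (c) that each $s$ be $\ell$-Lipschitzian.*

**Proof.** Theorem 3.3 gives (a)$\Leftrightarrow$(b). Together with Lemma 3.1, it also gives (c)$\Rightarrow$(a).

Assume (a). Let $b\colon R\to U$ be a continuous right inverse of $\mathcal A$ with $\|b(y)\|\le\beta\|y\|$. The subspace $\ker\mathcal A$ has finite codimension in $\ker A$. So if $\ker A$ is complemented, we can and do choose $b$ linear.

Take $(p_0,u_0)\in\operatorname{gph}S$ near the origin and put $z_0:=g(p_0,u_0)\in G$. By Lemma 5.1 and Theorem 4.2, $T$ has a local section $\sigma$ on $G$ through $z_0$ whose Lipschitz constant does not depend on $z_0$. For small $y\in Y$ put
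$$\tau(y):=\sigma(Tz_0+\pi y)-z_0-y.$$
Then $\tau(y)\in R$ and $\tau(0)=0$. Moreover, $\tau$ has a Lipschitz constant $\ell_1$ independent of $z_0$.

Write $g(p,u_0+d)=z_0+\mathcal Ad+\phi(p,d)$, so that $\phi(p_0,0)=0$. Any small solution $d$ of
$$\mathcal Ad=\tau(\phi(p,d)) \tag{5.2}$$
satisfies $g(p,u_0+d)=\sigma(Tz_0+\pi\phi(p,d))\in G$, that is, $u_0+d\in S(p)$.

Choose $\varepsilon\in(0,1]$ with $\beta\ell_1\varepsilon\le1/2$. Restrict $(p_0,u_0)$ to an open ball around the origin on which $r$ is $\varepsilon$-Lipschitzian. Near $(p_0,0)$, the map $\phi$ is then $\varepsilon$-Lipschitzian in $d$ and $(\|\mathcal B\|+1)$-Lipschitzian in $p$. Define
$$d_0(p):=0,\qquad d_{j+1}(p):=d_j(p)+b\big(\tau(\phi(p,d_j(p)))-\mathcal Ad_j(p)\big).$$
We have $\mathcal Ad_{j+1}=\tau(\phi(p,d_j))$. With $\ell:=2\beta\ell_1(\|\mathcal B\|+1)$, it follows that
$$\|d_1(p)\|\le\tfrac\ell2\|p-p_0\|,\qquad\|d_{j+1}(p)-d_j(p)\|\le\tfrac12\|d_j(p)-d_{j-1}(p)\|.$$
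Hence, on a small ball around $p_0$, all iterates are defined and continuous, and they converge uniformly. The limit $d(p)$ solves (5.2) and satisfies $\|d(p)\|\le\ell\|p-p_0\|$. Thus $s(p):=u_0+d(p)$ proves (c).

If $b$ is linear, all iterates lie in its range, so $d(p)=b\,\tau(\phi(p,d(p)))$. This gives
$$\|d(p)-d(p')\|\le\tfrac\ell2\|p-p'\|+\tfrac12\|d(p)-d(p')\|,$$
and $s$ is $\ell$-Lipschitzian. $\triangle$

Next we determine when a Lipschitz-like solution map is locally single-valued.

**Theorem 5.3 (isolated solutions and strong regularity).** *Under the standing assumptions, let $S$ be Lipschitz-like around $(\bar p,\bar u)$. Then $\operatorname{ind}A\ge0$. Consider the statements:*

(a) *$S$ is strongly regular at $(\bar p,\bar u)$;*

(b) *$\bar u$ is an isolated point of $S(\bar p)$;*

(c) *$\operatorname{ind}A=0$.*

*We always have (a)$\Rightarrow$(b)$\Rightarrow$(c). All three are equivalent if $K$ is cone reducible or $G_K$ is locally conic.*

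**Proof.** The inequality follows from Lemma 5.1, and (a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). Put $C:=K\cap\{\bar\lambda\}^\perp$, and let $\Pi_t$ be the projector onto $(K^\circ-\bar\lambda)/t$. Then
$$G/t=\{(z-\Pi_tz,\Pi_tz)\mid z\in\mathbb R^n\}.$$
As $t\downarrow0$, the convex sets $(K^\circ-\bar\lambda)/t$ increase, and the closure of their union is $C^\circ$. Hence $\Pi_t\to\Pi_{C^\circ}$ locally uniformly, and $G/t\to G_C$ in the Painlevé–Kuratowski sense.

Given $v\in G_C$ and $y\in\mathbb R^m$, choose $v_t\in G/t$ with $v_t\to v$. For small $t$, Lemma 5.1 gives $v_t'\in G/t$ with $Tv_t'=y$ and $|v_t'-v_t|\le c|y-Tv_t|$. Passing to a cluster point shows that $T$ is regular on $G_C$ at $0$.

Now let $\mathcal Ad\in G_C$, and choose $z_t\in G$ with $z_t=t\mathcal Ad+o(t)$. Lemma 3.2(ii) gives
$$\operatorname{dist}(td;S(0))\le c\|g(0,td)-z_t\|=o(t).$$
Since $0$ is isolated in $S(0)$, we get $d=0$. Therefore $\mathcal A$ is injective and $G_C\cap\ker T=G_C\cap R=\{0\}$. Theorem 4.1 yields $m=n$, and (5.1) gives (c).

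(c)$\Rightarrow$(a). By (5.1), $\mathcal A$ is injective and $m=n$. We first show that $T$ is injective on $G$ near $0$.

If $G_K$ is locally conic, Theorem 4.2 gives a continuous local section through $0$. By (2.1) and invariance of domain, its image is a neighborhood of $0$ in $G$. The map $T$ is injective on this image.

Suppose instead that $K$ is cone reducible. Since $K$ is pointed, there are $\lambda\in\operatorname{int}K^\circ$ arbitrarily close to $\bar\lambda$. Near $(0,\lambda)$ the set $G_K$ coincides with $\{0\}\times\mathbb R^n$. Regularity therefore makes $T(0,\cdot)$ surjective, hence invertible. After a linear change of coordinates in the range, $T(\xi,\lambda)=M\xi+\lambda$ for some matrix $M$. Regularity now says that $(M+N_K)^{-1}$ is Lipschitz-like around $(\bar\lambda,0)$. Theorem 2.4 gives the local injectivity.

Combining local injectivity with (2.2), we obtain $\|z-z'\|\le c\|T(z-z')\|$ for $z,z'\in G$ near $0$, with the quotient norm on the right. Let $u,u'\in S(p)$, with $(p,u)$ and $(p,u')$ in a small ball on which $r$ is $\varepsilon$-Lipschitzian. Put $z:=g(p,u)$ and $z':=g(p,u')$. Since $\pi\mathcal A=0$, we have $\|T(z-z')\|\le\varepsilon\|u-u'\|$. Hence
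$$\|\mathcal A(u-u')\|\le(c+1)\varepsilon\|u-u'\|.$$
The operator $\mathcal A$ is injective with closed range, so it is bounded below. For small $\varepsilon$ this forces $u=u'$. Local uniqueness and the Lipschitz-like property give (a). $\triangle$

**Corollary 5.4 (stationarity systems).** *Let $K$ be cone reducible, let $W=\{0\}$, and let $A$ be symmetric, as it is when $f=\nabla_x\varphi$ for a $C^2$ function $\varphi$. Then $S$ is Lipschitz-like around $(\bar p,\bar x)$ if and only if it is strongly regular there.*

**Proof.** Let $S$ be Lipschitz-like. By symmetry, every element of $\ker A$ annihilates $AX$. Hence $\operatorname{ind}A\le0$, and Theorem 5.3 applies. The converse is immediate. $\triangle$

Two examples show that the restrictions in the conclusion of Theorem 5.2 are needed.

**Example 5.5 (selections have no common domain).** Let $X=Z=\mathbb R^3$, $W=\mathbb R$, $\Theta=\mathbb R^3_+$, and
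$$f(p,x,w):=(w,\ x_1-x_2+w,\ x_1+3x_2-x_3-2w)-p,$$
with the origin as reference point. The solutions of $A^*\zeta+\widehat E^*a=0$ are those for which the pairs $(a_i,-\zeta_i)$ have the form
$$(\alpha+2\beta,\ \beta-\alpha),\qquad(2\beta-\alpha,\ \beta+\alpha),\qquad(-\beta,\ \beta).$$
The coderivative inclusion in (3.5) requires each pair to have a zero entry or to lie in $\mathbb R_-\times\mathbb R_+$. The third pair gives $\beta\ge0$. If $\beta=0$, the first two give $\alpha=0$. If $\beta>0$, scale so that $\beta=1$. The first pair then requires $\alpha\le-2$ or $\alpha=1$, while the second requires $\alpha\ge2$ or $\alpha=-1$. These are incompatible. So (3.5) holds and $S$ is Lipschitz-like.

For any solution put $z:=x-f(p,x,w)$. Then $x=z^+$, and direct calculation gives
$$|z_1|-|z_2|=p_2-p_1,\qquad z_1+x_1+z_2+x_2-|z_3|=p_1+p_2+p_3. \tag{5.3}$$
For $t>0$ and $p^t:=(-t,-t,0)$ we have $0\in S(p^t)$, with $z=p^t$. Suppose that a continuous selection through $(p^t,0)$ exists on an open ball centered at $0$ that contains $p^t$.

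On the half-ball $p_2>p_1$, the coordinate $z_1$ does not vanish by (5.3). It is negative near $p^t$, hence negative on the whole half-ball. Likewise $z_2<0$ on the half-ball $p_2<p_1$. By continuity, $z_1,z_2\le0$ on the plane $p_1=p_2$, so $x_1=x_2=0$ there. Then (5.3) gives $p_1+p_2+p_3\le0$ on that plane, which fails at $p=(0,0,\varepsilon)$ for small $\varepsilon>0$. Thus the neighborhoods in Theorem 5.2(c) cannot have a common radius.

The same example fits the framework of [11]. Take $X=Z=\mathbb R^3\times\ell_2$, $W=\{0\}$ and $\Theta=\mathbb R^3_+\times\ell_2$. Let $w$ be the first coordinate of the $\ell_2$ variable, and require the left shift of that variable to equal the new parameter. The solution map is Lipschitz-like and $\operatorname{ind}A=1$, so it is not strongly regular.

**Example 5.6 (the role of a complemented kernel).** Let $X=Z=\Theta=\ell_2$, $W=\ell_1$ and $f(p,x,w)=A_0w-p$, where $A_0\colon\ell_1\to\ell_2$ is a bounded linear surjection. Then $S$ is Lipschitz-like. The $w$-component of a Lipschitzian local selection would be Gâteaux differentiable somewhere, because $\ell_2$ is separable and $\ell_1$ has the Radon–Nikodým property [3, Chapter 6]. Its derivative would be a bounded linear right inverse of $A_0$. This would embed $\ell_2$ into $\ell_1$, which is impossible.

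**Remark 5.7 (comparison with known results and limitations).** If $\dim X<\infty$, then $\operatorname{ind}A=\dim W$. For $W=\{0\}$, Theorem 5.3 therefore reduces to the equivalence of [8, 14]. For the cones of Proposition 2.2, our proof uses neither of those theorems. For $W\ne\{0\}$, it shows that the reference solution of a Lipschitz-like system is never isolated, whatever the cone $K$.

Some structural assumption on $\Theta$ is necessary. The semialgebraic convex example in [14, Section 5] is Lipschitz-like but not strongly regular. By invariance of domain, it has no continuous local selection through its reference point. We have not determined whether Theorem 5.2 extends from locally conic graphs to all cone reducible $K$.

## References

[1] A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy, *Continuous selections of solutions for locally Lipschitzian equations*, J. Optim. Theory Appl., 185 (2020).

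[2] L. Ban, B. S. Mordukhovich and W. Song, *Lipschitzian stability of parametric variational inequalities over generalized polyhedra in Banach spaces*, Nonlinear Anal., 74 (2011), pp. 441–461.

[3] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, AMS, Providence, 2000.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[6] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[7] A. L. Dontchev, *An inverse function theorem for metrically regular mappings*, arXiv:math/0209222, 2002.

[8] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

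[9] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[10] S. Han and J.-S. Pang, *Continuous selections of solutions to parametric variational inequalities*, SIAM J. Optim., 34 (2024).

[11] R. Henrion, B. S. Mordukhovich and N. M. Nam, *Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities*, SIAM J. Optim., 20 (2010), pp. 2199–2227. Statement numbers refer to WIAS Preprint No. 1399, 2009.

[12] A. D. Ioffe, *Metric regularity and subdifferential calculus*, Russian Math. Surveys, 55 (2000), pp. 501–558.

[13] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization*, Kluwer, Dordrecht, 2002.

[14] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194, version dated August 10, 2026.

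[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.
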